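\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}

\title{Solving the Inverse Design Problem for the Cubic Wave Equation\\ with Arbitrarily Large Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse design asks for an initial velocity that steers a wave to a prescribed profile at a prescribed time. We prove that this problem is exactly solvable for the defocusing cubic wave equation on an interval, with no smallness assumption. For every smooth target and almost every final time, there are infinitely many smooth solutions. Outside one null set of times, which does not depend on the data, every smooth target is reached by continuous solutions. For every final time, the tracking cost has infimum zero. The proof has two phases: solving the problem with a large artificial mass (Phase 1), and generating that mass through the nonlinearity with high-frequency waves that vanish at both end times (Phase 2). The same argument gives forced vibrations of a nonlinear string for almost every period under large forces that are odd in time.
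\end{abstract}

\section*{Introduction}
Steering a physical system to a desired state is a basic task in engineering, and learned surrogates are now a common tool for it. Before a computed control can be judged, one needs to know which states are reachable and whether an optimal control exists.

In \cite{hwang}, the authors combined operator learning with a reconstruction regularizer and tested the method on four control problems. One of them is to choose $m=u_t(0,\cdot)$ so that the solution of
\[
u_{tt}-a^2u_{xx}+u+u^3=0,\qquad u(t,0)=u(t,L)=0,\qquad u(0,\cdot)=0
\]
minimizes $\frac12\int_0^L|u(T,x)-u_d(x)|^2dx$. This cost has no penalty on $m$, so the direct method does not give a minimizer. The error estimate in \cite{hwang} is proved for the Poisson equation and does not cover this case.

The question is delicate even for the free wave equation. There, the $k$th sine coefficient of $u(T)$ carries the factor $\sin(k\pi aT/L)$. For the value $aT/L=5/3$ used in \cite{hwang}, every third mode is unreachable. For irrational values the factor is a small divisor. Nonlinear small divisor problems are usually solved near a known solution, whereas a design target may be arbitrarily large.

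We use the nonlinearity to create the missing small parameter. A fast oscillation acts on the rest of the solution as an additional mass, and a field with a large mass is almost linear. This leads to four contributions.

\paragraph{Exact solvability for large data} For each smooth target and almost every $T$, the minimum cost is zero and is attained by infinitely many smooth controls.

\paragraph{One set of times for all targets} For almost every value of $aT/L$, all smooth targets are reached exactly by continuous solutions.

\paragraph{Zero optimal value at every time} For every $T$, including that of \cite{hwang}, a target can be approximated uniformly and matched exactly on any finite grid.

\paragraph{Forced vibrations with irrational period} A smooth periodic force of any size that is odd in time has infinitely many smooth periodic responses, for almost every period.

\section*{Related work}
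\paragraph{PDE-constrained control}
In \cite{christof} and \cite{pighin}, the authors showed that penalized tracking problems with nonlinear state equations have several minimizers for suitably chosen targets. In our unpenalized problem the first difficulty is existence, and the multiplicity holds for every smooth target.

\paragraph{Two-point problems}
The dependence of the linear problem on the arithmetic of $aT/L$ goes back to \cite{bourgin} and \cite{john}. In \cite{kong}, the authors solved two-point problems for linear wave equations and some special nonlinear ones, building on explicit solution formulas. For superlinear ordinary differential equations, infinitely many solutions joining two given points were found in \cite{bolle}.

\paragraph{Periodic solutions and small divisors}
The closest theory concerns time-periodic solutions. When the period is a rational multiple of $L/a$, variational methods give large free and forced vibrations \cite{rabinowitz,brezis,tanaka}. Special irrational periods were treated in \cite{mckenna} and \cite{bambusi}. Results for sets of periods of positive measure \cite{craig,berti,baldi} are perturbative, with a small amplitude or a small forcing term. We know of no earlier result with arbitrary large data and almost every time, for either the periodic or the two-point problem.

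\paragraph{Origins of the method}
We take the idea of separated singular sites from \cite{craig}. Our carrier waves are counter-propagating profiles of the kind used in \cite{lidskii} and \cite{bambusi}. Subtracting the mean square from a cubic term is Wick ordering, as in \cite{bourgain}. That fast oscillations shift the linear coefficient of a cubic equation was used in \cite{molinet} to prove ill-posedness, and steering through the nonlinear effect of oscillations appears in \cite{agrachev}. The new step is to generate a prescribed large mass exactly, using many small resonant carriers.

\section*{Methodology}
Fix $a,L>0$ and $\mu\in\mathbb R$. Given $u_0$, $u_d$, and a force $g$ on $[0,\pi]\times[0,L]$, we consider
\begin{equation}\label{P}
\begin{cases}
u_{tt}-a^2u_{xx}+\mu u+u^3=g(\pi t/T,x)&\text{in }(0,T)\times(0,L),\\
u(t,0)=u(t,L)=0,\\
u(0,\cdot)=u_0,\quad u(T,\cdot)=u_d.
\end{cases}
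\end{equation}
The control is $m=u_t(0,\cdot)$. The problem in \cite{hwang} has $\mu=1$ and $u_0=g=0$. We call data or solutions \emph{smooth} if their odd $2L$-periodic extensions in $x$ are $C^\infty$.

\begin{thm}\label{T1}
Let $u_0,u_d,g$ be smooth. For almost every $T>0$, problem \eqref{P} has a sequence of smooth solutions whose $L^2$ norms tend to infinity.
\end{thm}

\begin{thm}\label{T2}
There is a null set $\mathcal N\subset(0,\infty)$ such that, if $aT/L\notin\mathcal N$, then for every $\mu$ and all smooth $u_0,u_d,g$, problem \eqref{P} has a sequence of distributional solutions in $C([0,T]\times[0,L])$ whose $L^2$ norms tend to infinity.
\end{thm}

\begin{thm}\label{T3}
Let $T>0$ be arbitrary, $g=0$, and $u_0$ smooth. Let $u_d$ be continuous with $u_d(0)=u_d(L)=0$. For every $\epsilon>0$ and finite set $Z\subset[0,L]$, there is a smooth initial velocity whose solution satisfies $\norm{u(T)-u_d}_{L^\infty}<\epsilon$ and $u(T)=u_d$ on $Z$.
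\end{thm}

Rescaling $t,x,u,\mu,g$, we may write the equation as $\omega^2u_{tt}-u_{xx}+\mu u+u^3=g$ on $[0,\pi]^2$, where $\omega=L/(aT)$. The rescaled data do not depend on $T$. It suffices to take $\omega$ in a compact interval $I\subset(0,\infty)$.

Throughout, $\N=\{1,2,\dots\}$ and $\sigma>0$ is a small absolute constant. Implied constants in exponents, as in $K^{O(\sigma)}$, are absolute. The constants $C,c$ may depend on $\sigma$, $I$ and the data. In Phase 1 they do not depend on the large parameter $M$ introduced below. Afterwards $M$ is fixed, and they may depend on it.

\subsection*{Phase 1: Solving with a large artificial mass}
Let $\av{\cdot}$ denote the mean over the square, and put
\[
W(u_1,u_2,u_3)=u_1u_2u_3-\av{u_1u_2}u_3-\av{u_1u_3}u_2-\av{u_2u_3}u_1 .
\]
We write $W(u)=W(u,u,u)$ and $\V_u=3W(u,u,\cdot)$. The operator $W(u_1,u_2,\cdot)$ is symmetric on $L^2$. For a mass $\theta$, consider
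\begin{equation}\label{aux}
\D u+W(u)=g,\qquad \D=\omega^2\partial_t^2-\partial_x^2+\theta,
\end{equation}
with the same boundary values. This is the original equation with $\mu$ replaced by $\mu+E$, where
\[
E=\theta-\mu-3\av{u^2}
\]
is the \emph{deficit}. Our goal is a solution of \eqref{aux} with deficit zero.

For $w=(j,k)$, set
\[
e_w=\sin jt\sin kx,\quad \xi(w)=\omega j+k,\quad \eta(w)=\omega j-k,\quad Q(w)=Q_\omega(w)=\xi(w)\eta(w).
\]
Then $\D e_w=D_we_w$ with $D_w=\theta-Q(w)$. Sums over $w$ run over $\N^2$, and $\Pi_N$ is the projection on $k\le N$. Let $M=4^n$ be large, $|\theta-M|<1$, and $\nu_k=(k^2+M)^{1/2}$. Let $\Omega_M$ be the set of $\omega\in I$ such that
\begin{gather}
|\eta(w)|\ge M^{-1}|w|^{-2}\quad\text{for all }w\in\Z^2\setminus\{0\},\label{dio}\\
\sum_w\nu_k^{-\sigma/2}\big(1+|Q(w)-M|\big)^{-1}\le1.\label{count}
\end{gather}

We invert $\D$ with a cutoff. Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that is $0$ on $[-\frac12,\frac12]$ and $1$ outside $(-1,1)$. Given thresholds $\tau_w\in[\nu_k^{-\sigma},1]$, define $Ge_w=G_we_w$ with $G_w=\chi(D_w/\tau_w)/D_w$. The \emph{basic thresholds} are $\tau_w=\nu_k^{-\sigma}$. With $\ell=(1-t/\pi)u_0+(t/\pi)u_d$, put
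\[
\F(u)=u-\ell-G\big(g-\D\ell-W(u)\big).
\]
If $|D_w|\ge\tau_w$ for all $w$, we say that the cutoff is inactive. In that case every zero of $\F$ solves \eqref{aux}.

The \emph{singular sites} are $\mathcal S=\{w\in\N^2:k\ge M^{10},\ |Q(w)-M|\le k^{10\sigma}\}$. For $f\in H^1(0,\pi)$, let $|f|_k=\norm f_{L^\infty}+\nu_k^{-1}\norm{f'}_{L^2}$. Let $X^s$ be the Banach space with norm
\[
\norm u_s=\inf\Big\{\sum_{w\in\mathcal S}k^s|\alpha_w|+\sum_kk^{s+5\sigma}|f_k|_k\ :\ u=\sum_{w\in\mathcal S}\alpha_we_w+\sum_kf_k(t)\sin kx\Big\}.
\]
We write $X=X^{20\sigma}$ and $\norm\cdot=\norm\cdot_{20\sigma}$. Appendix~\ref{A} shows that $\F$ acts on $X$, that it is $C^2$ in $(\theta,u)$, and that its zeros are smooth. A zero $u$ is \emph{nondegenerate} if $\F'(u)=1+G\V_u$ is invertible on $X$.

\begin{prop}\label{P1}
Let $M$ be large in terms of the data, $\omega\in\Omega_M$, and $|\sin(\pi\sqrt M/\omega)|\ge\frac12$. For a set of $\theta\in(M-1,M+1)$ of positive measure,
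\begin{equation}\label{abs}
|D_w|\ge2\nu_k^{-\sigma}\ \text{ for all }w,\qquad \sum_w\frac{\nu_k^{-\sigma}}{|D_w|}<\infty,
\end{equation}
and $\F$ with the basic thresholds has a nondegenerate zero satisfying $\norm u_{L^\infty}\le C$.
\end{prop}

This solution reaches the target, but its deficit is $M+O(1)$.

\subsection*{Phase 2: Generating the mass with carrier waves}
For $r$ slightly smaller than $\theta$, we solve
\begin{equation}\label{ode}
rp''+\theta p+p^3-3\overline{p^2}\,p=0,\qquad p(\phi)=\sum_{l\text{ odd}}p_l\cos l\phi,
\end{equation}
where the bar is the mean over a period. Prescribe $p_1=\rho$. The implicit function theorem in the norm $\sum2^l|p_l|$ solves the equations for $l\ge3$. It gives $p=\rho\cos\phi+O(\rho^3)$, analytic in all parameters and odd in $\rho$. The equation for $l=1$ then reads $\theta-r=\frac34\rho^2+O(\rho^4)$ and determines $\rho>0$. In particular,
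\[
\beta(\theta,r):=6\overline{p^2}=4(\theta-r)+O\big((\theta-r)^2\big)
\]
is analytic. For $v=(j_0,K)\in\N^2$ with $Q(v)=r$, the \emph{carrier} is
\[
\psi=p(j_0t+Kx)-p(j_0t-Kx)=-2\sum_lp_le_{lv}.
\]
It vanishes on the whole boundary of the square, and $3\av{\psi^2}=\beta(\theta,r)$.

The other small divisors must stay under control near the scale of $v$. Put $b(w)=j_0k-Kj$.

\begin{prop}\label{P2}
For almost every $(\omega,\theta)\in(0,\infty)^2$ there is $\gamma\in(0,1)$ with the following property. For each $r_*\in(\theta/2,\theta)$ there is a sequence of $v\in\N^2$ with $K\to\infty$, $Q(v)\to r_*$, and
\begin{equation}\label{rel}
\sum_{w\ne v}\frac{(1+|b(w)|)^{-1/4}}{|D_w|}\le\frac1{2\gamma}.
\end{equation}
\end{prop}

When adding the carrier at $v$, we use the thresholds
\begin{equation}\label{tau}
\tau_v=\nu_K^{-\sigma},\qquad \tau_w=\max\big\{\nu_k^{-\sigma},\ \gamma(1+|b(w)|)^{-1/2}\big\}\quad(w\ne v).
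\end{equation}

\begin{prop}\label{P3}
Fix a large $M$, $\omega_0\in\Omega_M$, $\theta_0\in(M-1,M+1)$ and $\gamma\in(0,1)$. There is $\epsilon_0>0$ with the following property. Take any nondegenerate zero at $(\omega_0,\theta_0)$ for the basic thresholds. Let $u(\theta)$ be its continuation in $\theta$, with deficit $E(\theta)$, and let $r_*\in(\theta_0-\epsilon_0,\theta_0)$. Then there is $\delta_0>0$ such that, if $K$ is large, $\omega\in\Omega_M$, $r=Q_\omega(v)$, and
\[
|\theta-\theta_0|,\ |Q_{\omega_0}(v)-r_*|,\ |r-r_*|\le\delta_0,
\]
the map $\F$ at $(\omega,\theta)$ with thresholds \eqref{tau} has a nondegenerate zero $\tilde u$ with $\norm{\tilde u-u(\theta)-\psi}_{L^\infty}=O(K^{-1/10})$. Uniformly as $K\to\infty$, its deficit satisfies
\[
\tilde E=E(\theta)-\beta(\theta,r)+O(K^{-1/10}),\qquad \partial_\theta\tilde E=E'(\theta)-\partial_\theta\beta(\theta,r)+o(1).
\]
Moreover, $\tilde E$ is Lipschitz in $\omega$ with constant $K^{O(1)}$.
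\end{prop}

\subsection*{From the two phases to the main theorems}
The number $\epsilon_0$ does not depend on the solution to which a carrier is added. Finitely many carriers therefore make the deficit small. Continuing with geometrically decreasing amplitudes gives Theorem~\ref{T2}.

For Theorem~\ref{T1}, we stop after one last carrier and let $\omega$ vary in an interval of length of order $K^{-2}$. The condition $\tilde E=0$ defines a curve in the $(\omega,\theta)$ plane. We show that the cutoff is inactive on a fixed fraction of this curve, and the Lebesgue density theorem then gives almost every $\omega$. The propositions are proved in Appendices~\ref{A} and~\ref{B}, and the theorems in Appendices~\ref{C} and~\ref{Dd}.

\subsection*{Application to time-periodic problems}
\begin{cor}
Let $g$ be smooth, and also odd and $2\pi$-periodic in time. For almost every $T>0$, the equation in \eqref{P} with $u(t,0)=u(t,L)=0$ has infinitely many smooth $2T$-periodic solutions.
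\end{cor}
\begin{proof}
Apply Theorem~\ref{T1} with $u_0=u_d=0$. The equation gives $u_{tt}=0$ at $t=0,T$. Hence the odd periodic extension in time is a $C^2$ solution. It is smooth in $x$, and so it is smooth in $t$ by the equation.
\end{proof}

\section*{Conclusion}
We showed that the size of a smooth target is no obstacle to inverse design for the cubic wave equation. For almost every time, the cost of \cite{hwang} has infinitely many global minimizers, so it cannot identify a control without a regularizer or other prior information.

The results have limits. The exceptional times in Theorem~\ref{T1} may depend on the target, and we do not claim finite energy in Theorem~\ref{T2}. For rational $aT/L$, including $5/3$, we prove only Theorem~\ref{T3}. Our controls are large and highly oscillatory, so the construction is not a numerical method. Whether every smooth target has a smooth control at every time remains open.

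\appendix
\section{Details of Phase 1}\label{A}
Let $\omega\in\Omega_M$ with $M$ large. We first record the properties of $G$. For $i\le3$,
\[
|\partial_\theta^iG_w|\le C\max\{|D_w|,\tau_w\}^{-1-i}\le C\nu_k^{(1+i)\sigma}.
\]
Call the sites with a given $k$ a \emph{row}. In each row, every $j$ other than the one nearest to $\nu_k/\omega$ satisfies $|D_w|\ge c(\nu_k+j)(1+|j-\nu_k/\omega|)$. Thus, for $f=\sum f_k(t)\sin kx$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{row}
|(Gf)_k|_k\le C\big(\max_j|G_w|+\nu_k^{-1}\big)\norm{f_k}_{L^2}.
\end{equation}
The same holds for $\partial_\theta^iG$, and also after deleting a site from the row.

Put $R=|G|^{1/2}$ and $\tilde R=(\operatorname{sgn}G)R$. Similarly, $|(Gf)_k|_k\le C(\sum_j|G_w|+\nu_k^{-2})^{1/2}\norm{(Rf)_k}_{L^2}$. For $N\ge M$, condition \eqref{count} gives $\sum_{k\le N}\sum_j|G_w|\le CN^{3\sigma/2}$. Hence
\begin{equation}\label{low}
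\norm{\Pi_NGf}\le CN^{26\sigma}\norm{\Pi_NRf}_{L^2}\le CN^{27\sigma}\norm f_{L^2}.
\end{equation}

Distinct singular sites $w,w'$ satisfy
\begin{equation}\label{sep}
|k-k'|>2k^{1/4}.
\end{equation}
Indeed, $|\eta(w)|\le2k^{-9/10}$ on $\mathcal S$. If \eqref{sep} failed, we would have $|\eta(w-w')|\le Ck^{-9/10}$ and $|w-w'|\le Ck^{1/4}$. But then \eqref{dio} would give $|\eta(w-w')|\ge ck^{-3/5}$.

\begin{lem}\label{L1}
For $s\ge20\sigma$ and $i\le3$,
\[
\norm{(\partial_\theta^iG)W(u_1,u_2,u_3)}_{s+\sigma}\le C_sM^{O(\sigma)}\sum_{\rm cyclic}\norm{u_1}_s\norm{u_2}\norm{u_3}.
\]
\end{lem}
\begin{proof}
By the definition of the norm, it suffices to treat inputs that are either $e_{w_n}$ with $w_n\in\mathcal S$, or $f(t)\sin k_nx$ with $|f|_{k_n}\le1$. Order them so that $k_1\ge k_2\ge k_3$. Then $W$ has boundedly many rows $k\le3k_1$, each with a bounded coefficient.

By \eqref{row}, a row with $k<M^{10}$ contributes at most $C_sM^{100\sigma}k_1^s$. The nonsingular part of any other row contributes at most $Ck^{s+6\sigma}k^{-10\sigma}\le C_sk_1^s$.

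A singular site $w$ contributes at most $Ck^{s+5\sigma}|\av{We_w}|$. This is within the claimed bound if $u_1$ is of the second kind, or if $k_2\ge k^{1/4}$. Otherwise $u_1=e_{w_1}$, and by \eqref{sep} the coefficient vanishes unless $w_1=w$. In that case,
\[
\av{We_w}=\big\langle(u_2u_3-\av{u_2u_3})e_w^2\big\rangle=-\tfrac14\av{u_2u_3\cos2jt}=O(k^{-3/4}),
\]
by integration by parts in $t$.
\end{proof}

Consequently $\F$ is $C^2$ in $(\theta,u)$. The operator $G\V_u$ is compact on $X$, because it gains $\sigma$ derivatives and each row of $G$ is compact from $L^2$ to $H^1$. Iterating Lemma~\ref{L1} places a zero of $\F$ in every $X^s$. Such a zero solves \eqref{aux} up to a term supported on the sites with $|D_w|<1$. On those sites $j\le C\nu_k$, so this term is smooth. The equation then shows that the zero is smooth in $t$ as well. For fixed $M$, all these bounds are uniform over zeros in a bounded subset of $X$.

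\begin{lem}\label{L2}
There is an absolute constant $A_0$ with the following property. Let $K\ge M$ be large and $N=K^{3A_0}$. Suppose that $\norm U_{L^\infty}\le C$, that $\norm U_s\le C_sK^{2s}$ for $s\ge20\sigma$, and that $\norm{\F(U)}\le K^{-1/5}$. Suppose also that
\begin{equation}\label{crit}
\norm{\Pi_Nz}_{L^2}\le K^{O(\sigma)}\norm{\F'(U)z}+CN^{-10\sigma}\norm z\qquad(z\in X).
\end{equation}
Then, on the ball of radius $K^{-1/20}$ about $U$, we have $\norm{(\F')^{-1}}\le K^{O(\sigma)}$ and $\norm{u_1-u_2}\le K^{O(\sigma)}\norm{\F(u_1)-\F(u_2)}$. This ball contains a zero $u$, which satisfies $\norm{u-U}_{25\sigma}\le K^{-1/10}$ and $\norm u_5\le K^{O(1)}$.
\end{lem}
\begin{proof}
Let $y=z+G\V_Uz$ and $N_1=K^{A_0}$. By Lemma~\ref{L1}, the part of $G\V_Uz$ with $k>N_1$ has norm at most $N_1^{-\sigma}K^{O(\sigma)}\norm z$. We fix $A_0$ so that this is at most $\frac12\norm z$. By \eqref{low},
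\[
\norm z\le2\norm y+CN_1^{27\sigma}\norm z_{L^2}\le2\norm y+CN_1^{27\sigma}\big(\norm{\Pi_Nz}_{L^2}+N^{-20\sigma}\norm z\big).
\]
Now \eqref{crit} gives $\norm z\le K^{O(\sigma)}\norm y$. By the Fredholm alternative, $\F'(U)$ is invertible with this bound.

On the ball, $\F'-\F'(U)$ has norm at most $K^{-1/20+O(\sigma)}$. Thus $u\mapsto u-\F'(U)^{-1}\F(u)$ is a contraction of the ball into itself. This gives the first two claims and a zero with $\norm{u-U}\le K^{-1/5+O(\sigma)}$. Lemma~\ref{L1} yields $\norm u_{s+\sigma}\le C_sK^2+C_sK^{O(\sigma)}\norm u_s$. After $O(1/\sigma)$ steps we obtain $\norm u_5\le K^{O(1)}$. Interpolation gives the bound in $X^{25\sigma}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P1}]
By \eqref{count}, the first condition in \eqref{abs} excludes a set of $\theta$ of measure $O(M^{-\sigma/4})$. The sum of $\nu_k^{-\sigma/2}|D_w|^{-1/2}$ over $|Q(w)-M|\le3$ is integrable in $\theta$, so it is finite almost everywhere. The sum of the squares of its terms is then finite too. Together with \eqref{count}, this gives the second condition for almost every $\theta$.

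Let $U$ solve $\D U=0$ with end values $\Pi_{M^{1/5}}u_0$ and $\Pi_{M^{1/5}}u_d$. For $k\le M^{1/5}$ we have $\sqrt{k^2+\theta}=\sqrt M+o(1)$. Hence $|\sin(\pi\sqrt{k^2+\theta}/\omega)|\ge\frac14$ and $|D_w|\ge c\sqrt M$ in these rows. The explicit formula for $U$ gives
\[
\norm U_s\le C_s,\qquad \norm{\partial_\theta U}_{L^\infty}\le CM^{-1/2}.
\]
We have $\F(U)=-(1-\Pi_{M^{1/5}})(\ell-G\D\ell)-G(g-W(U))$. The rows of $\ell$, $g$ and $W(U)$ decay faster than any power of $k$, uniformly in $M$. So \eqref{row} gives $\norm{\F(U)}\le CM^{-1/2}$.

We verify \eqref{crit} with $K=M$. The operator $\mathcal L(\theta)=\Pi_N(\D+\V_U)\Pi_N$, with Dirichlet conditions on the range of $\Pi_N$, is self-adjoint, bounded above, and has compact resolvent. Since $\partial_\theta\mathcal L=1+O(M^{-1/2})$, its ordered eigenvalues increase with slope at least $\frac12$. By the min--max principle they differ by at most $C$ from the ordered numbers $D_w$. So, by \eqref{count}, at most $CN^{\sigma/2}$ of them ever enter $[-1,1]$. Excluding a further set of $\theta$ of measure $O(N^{-\sigma/2})$, we obtain $\norm{\mathcal L^{-1}}\le N^\sigma$.

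If $y=\F'(U)z$, then $z'=z-y$ has zero boundary values and $(\D+\V_U)z'=-\V_Uy$. Therefore
\[
\norm{\Pi_Nz'}_{L^2}\le CN^\sigma\big(\norm y+N^{-20\sigma}\norm z\big).
\]
This implies \eqref{crit}, and Lemma~\ref{L2} completes the proof.
\end{proof}

\section{Details of Phase 2}\label{B}
\subsection{Choice of the carrier frequencies}
We use the classical theorem that the flow $\operatorname{diag}(e^t,e^{-t})$ on the space of unimodular lattices in $\mathbb R^2$ is ergodic for the Haar probability measure \cite[Chapter 9]{ew}.

\begin{proof}[Proof of Proposition~\ref{P2}]
Fix $\vartheta>0$ and let $q(x_1,x_2)=x_1x_2$. For a primitive vector $v$ of a unimodular lattice $\Lambda$, put
\[
\Sigma=\sum_{w\in\Lambda\setminus\{\pm v\}}(1+|\det(v,w)|)^{-1/4}\,|q(w)-\vartheta|^{-1}.
\]
Let $v=(x_1,x_2)$ with $h=q(v)\in[\vartheta/2,\vartheta]$. The lattices in which $v$ is primitive are parametrized by $\alpha\in[0,1)$. Their points are
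\[
w=(n+b\alpha)v+\frac b{2h}(-x_1,x_2),\qquad n,b\in\Z.
\]
Here $\det(v,w)=b$ and $q(w)-\vartheta=h((n+b\alpha)^2-y_b^2)$, where $y_b^2=b^2/(4h^2)+\vartheta/h$. The terms with $b=0$ have sum at most $C_\vartheta$. For $b\ne0$, the sum over $n$ is at most
\[
C_\vartheta|b|^{-5/4}\Big(\log(2|b|)+\sum_\pm\operatorname{dist}(b\alpha\pm y_b,\Z)^{-1}\Big).
\]
Since $\frac54\cdot\frac56>1$, we get $\int_0^1\Sigma^{5/6}d\alpha\le C_\vartheta$. Thus $\Sigma\le C'_\vartheta$ for at least half of the values of $\alpha$.

The variables $(x_1,x_2,\alpha)$ are local coordinates on the space of lattices. So, for each interval $Y\subset[\vartheta/2,\vartheta]$ with rational endpoints, the lattices having a primitive vector with $x_1\in[1,2]$, $q(v)\in Y$ and $\Sigma\le C'_\vartheta$ form a set of positive measure. The flow preserves $q$ and $\Sigma$. By ergodicity, almost every lattice has, for each $Y$, vectors with $x_1\to\infty$, $q(v)\in Y$ and $\Sigma\le C'_\vartheta$.

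The lattices $\{(e^t(j-\lambda\eta),e^{-t}\eta):(j,k)\in\Z^2\}$, where $\eta=\omega j-k$, give local coordinates $(\omega,\lambda,t)$. Hence, for almost every $\omega$, there is $\lambda$ such that the preceding conclusion holds on $\Z^2$ for the form $q(w)=(j-\lambda\eta)\eta$. By Fubini's theorem this is true for almost every $(\omega,\theta)$ with $\vartheta=\theta/(2\omega)$. By the Borel--Cantelli lemma we may also assume $|D_w|\ge ck^{-2}$.

Finally, $2\omega q(w)-Q(w)=O(\eta(w)^2)$, and $|q|\le C|Q|$ on $\N^2$. These facts imply $|q(w)-\vartheta|\le C|D_w|$ on $\N^2$. For $|D_w|\ge1$ use the second fact, and for $|D_w|<1$ use the first together with $\eta(w)=O(1/k)$. The vectors $v$ found above eventually lie in $\N^2$ and satisfy $Q(v)=2\omega q(v)+o(1)$. The sum in \eqref{rel} is at most $CC'_\vartheta$, which does not depend on $Y$. A diagonal argument finishes the proof.
\end{proof}

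\subsection{Adding one carrier}
\begin{proof}[Proof of Proposition~\ref{P3}]
Write $u=u(\theta)$. We apply Lemma~\ref{L2} to $U=u+\psi$, which has the required size. Note that $|\omega-\omega_0|=O(K^{-2})$, $\eta(v)=O(1/K)$ and $\xi(v)=2K+O(1/K)$. We take $\delta_0$ so small that $\theta-r$ is comparable to $\theta_0-r_*$.

\medskip\noindent\emph{Step 1: Smooth potentials.}
Let $V=\sum_{n\ge0}V_n(t)\cos nx$ have mean zero. Its $n$th term couples rows $k\ge k'$ with $k\pm k'=n$. We claim that the corresponding block of $RVR$ has $L^2$ operator norm at most
\[
Ck^{-\sigma}(1+n)\norm{V_n}_{C^1}.
\]
If $k$ is bounded or $n>k^{1/4}$, this follows from $R_w\le Ck^{\sigma/2}$. Otherwise we use $R_w\le Ck^{-5\sigma}$ off $\mathcal S$. By \eqref{sep}, the only entry left is the diagonal one at a singular site, with $n=0$. Since $V_0$ has mean zero, integration by parts bounds it by $Ck^{\sigma-1}\norm{V_0}_{C^1}$.

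Adding the rank-one terms, we obtain for smooth $u_1,u_2$ that
\begin{equation}\label{pot}
\norm{RW(u_1,u_2,\cdot)R}_{L^2\to L^2}\le C\norm{u_1}_{C^4}\norm{u_2}_{C^4}.
\end{equation}
In each row $R_w=O(1/j)$ as $j\to\infty$. So the block estimate also shows that $A=\tilde R\V_uR$ is approximated in norm by its finite sections, uniformly in the parameters.

At $(\omega_0,\theta_0)$ with the basic thresholds, $1+A$ is invertible. To see this, let $y$ be a finite sum of the $e_w$ and solve $z+G\V_uz=Ry$ in $X$. Then $\zeta=y-\tilde R\V_uz$ lies in $L^2$ and satisfies $R\zeta=z$, so $(1+A)\zeta=y$. The range is thus dense, and $A$ is compact.

For $k\le K^{1/10}$, condition \eqref{dio} gives $|b(w)|\ge cK^{4/5}$. The thresholds \eqref{tau} are therefore the basic ones in these rows. By continuity of the matrix entries, $(1+A)^{-1}$ is uniformly bounded at $(\omega,\theta)$ with thresholds \eqref{tau}, if $\delta_0$ is small and $K$ is large.

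\medskip\noindent\emph{Step 2: The residual.}
Put $p_\pm=p(j_0t\pm Kx)$ and $q_\pm=p_\pm^2-\overline{p^2}$. Equation \eqref{ode} gives $\D\psi+W(\psi)=3(p_+q_--q_+p_-)$. The cutoff is inactive at the sites $lv$, so $\psi=G\D\psi$. Hence
\begin{equation}\label{res}
\F(U)=\F(u)+3G\big[p_+q_--q_+p_-+W(u,u,\psi)+W(u,\psi,\psi)\big].
\end{equation}
For fixed thresholds, changing $\omega$ to $\omega'$ changes row $k$ of $G$ by $O(k^3|\omega-\omega'|)$, in the norms of \eqref{row}. The thresholds have changed only for $k>K^{1/10}$, and $u$ is smooth. Thus $\norm{\F(u)}=O(K^{-2})$.

Let $H=K^{1/100}$. In the rest of Steps 2--4, we truncate $u$ to $k\le H$ and $p$ to $l\le H$. In every $C^n$ norm the errors decay faster than any power of $K$. They are negligible by \eqref{row} and \eqref{pot}.

Applying \eqref{dio} to $w-lv$ shows that
\begin{equation}\label{near}
|D_w|\ge K^{1/2}\qquad\text{if }1\le l\le2H,\quad |k-lK|\le K^{1/5},\quad w\ne lv.
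\end{equation}
Indeed, such $w$ satisfy $|\eta(w)|\ge cK^{-2/5}$ and $\xi(w)\ge K/2$. We claim that, for $l,l'\le H$,
\begin{equation}\label{osc}
\norm{RW(u,u,e_{lv})}_{L^2}+\norm{RW(u,e_{lv},e_{l'v})}_{L^2}=O(K^{-1/4}).
\end{equation}

The first function is $(u^2-\av{u^2})e_{lv}$. Its coefficient at $lv$ is $O(1/K)$ by integration by parts, and \eqref{near} covers its other sites.

The second function is $u(e_{lv}e_{l'v}-\av{e_{lv}e_{l'v}})$. It lies in rows $nK\pm k$ with $1\le n\le2H$ and $1\le k\le H$, where \eqref{near} applies, except for the term $-\frac14u\cos2lj_0t$ when $l=l'$. The part of this term with $j\le j_0$ has norm $O(K^{-1/2})$ by integration by parts. On the rest, $R_w=O(1/K)$. This proves \eqref{osc}.

The sites of $p_+q_--q_+p_-$ have the form $(|l+l'|j_0,|l-l'|K)$ with nonzero integers $l,l'=O(H)$. There $Q=4ll'K^2+(l+l')^2r$, so $|D_w|\ge K^2$. Now \eqref{res} and \eqref{low} with $N=K^2$ give $\norm{\F(U)}\le K^{-1/5}$.

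\medskip\noindent\emph{Step 3: The cross term.}
We show that $RW(u,\psi,\cdot)R\to0$ in norm. On $\mathcal H=\operatorname{span}\{e_{lv}:l\le H\}$, its norm is $O(H^{1/2}K^{-1/4})$ by \eqref{osc}. By symmetry it remains to treat its compression to $\mathcal H^\perp$. There $W(u,\psi,\cdot)$ acts as multiplication by $u\psi$. This couples rows $k\le k'$ with
\[
k'\pm k=lK+n,\qquad 1\le l\le H,\quad 1\le|n|\le H,
\]
and its coefficients are summable over $(l,n)$. It therefore suffices to show that $R_wR_{w'}\to0$ uniformly for sites of these rows outside $\mathcal H$.

If $k\le K^{1/10}$, apply \eqref{near} to $w'$. Otherwise, \eqref{dio} gives $|\eta(w'\pm w-lv)|\ge cH^{-2}$. Then one of $|\eta(w)|,|\eta(w')|$ is at least $cH^{-2}$, so one of $|D_w|,|D_{w'}|$ is at least $k^{1/2}$. Since $k'\le k^{12}$, we get $R_wR_{w'}\le Ck^{6\sigma-1/4}$.

\medskip\noindent\emph{Step 4: The carrier term.}
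Let $B=\tilde R\V_\psi R$, and let $P_v$ be the orthogonal projection on $e_v$. We show that, for large $K$,
\begin{equation}\label{B3}
\norm{B+3P_v}\le C\rho/\gamma,
\end{equation}
where $C$ does not depend on $u$ or $r_*$.

We have $\psi=-2\rho e_v+O(\rho^3)$, $\av{e_v^2}=\frac14$ and $\av{e_v^4}=\frac9{64}$. So the diagonal entry of $\V_\psi$ at $v$ is $-\frac94\rho^2+O(\rho^4)$. Since $D_v=\frac34\rho^2+O(\rho^4)$, the entry of $B$ is $-3+O(\rho^2)$. The other sites of $\V_\psi e_v$ have the form $(lj_0,l'K)$, where $R_w\le1$. Hence the rest of the row and column of the matrix $B$ at $v$ has norm $O(\rho)$. On $e_v^\perp$, the rank-one part of $\V_\psi$ contributes $O(\rho^6)$.

It remains to treat multiplication by $\psi^2-\av{\psi^2}=q_++q_--2p_+p_-$ on $e_v^\perp$. Extend functions oddly in both variables. Extend $R$ evenly to $\Z^2$, with value zero on the axes, and put $\bar v=(j_0,-K)$. The multiplication is a sum of shifts
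\[
w\mapsto w'=w+lv+l'\bar v,\qquad (l,l')\ne(0,0),\quad |l|,|l'|\le2H,
\]
with coefficients $O(\rho^22^{-|l|-|l'|})$. So \eqref{B3} follows once we prove
\[
R_wR_{w'}\le C(|l|+|l'|)/\gamma\qquad\text{for }w,w'\notin\{\pm v,\pm\bar v\}.
\]
By symmetry we may assume $|D_w|<1$, since the bound is trivial when both divisors are at least $1$.

Suppose that $l'=0$; the case $l=0$ is its mirror image. Then $b(w)=b(w')=:b$, and \eqref{tau} gives $|G_w|,|G_{w'}|\le2(1+|b|)^{1/2}/\gamma$. This holds in every quadrant because $|b(|j|,|k|)|\le|b(j,k)|$. It suffices when $|b|\le Cl^2$. For larger $|b|$ we use
\[
(\omega^2jj_0-kK)^2=Q(v)Q(w)+\omega^2b^2\ge\omega^2b^2.
\]
This gives $|Q(w')-Q(w)|\ge2\omega|b|-l^2r$. Hence $|D_{w'}|\ge\omega|b|$, which again suffices.

Suppose now that $ll'\ne0$. One of $\xi(w),\eta(w)$ is bounded, and by reflection we may assume it is $\eta(w)$. Then $|\eta(w')|\ge K$. The vector $w+lv$ is nonzero, since otherwise $|D_w|<1$ would force $w=\pm v$. As $\eta(w+lv)$ is bounded, we have $|\xi(w+lv)|\ge c|w+lv|$; for short vectors this follows from \eqref{dio}. Since $\xi(w')=\xi(w+lv)+o(1)$, we get
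\[
|D_{w'}|\ge cK|w+lv|\ge c|w|^{1/2}.
\]
Thus $R_wR_{w'}\le C$, and \eqref{B3} is proved.

We now fix $\epsilon_0$ so that the right side of \eqref{B3} is at most $\frac12$. Then $\norm{(1+B)^{-1}}\le2$. For each fixed $w$, all the shifted sites satisfy $|D_{w'}|\ge c_wK$ when $K$ is large. Hence $Be_w\to0$.

\medskip\noindent\emph{Step 5: The exact zero.}
Since $A$ is uniformly approximated by finite sections and $Be_w\to0$, we have $\norm{BA}\to0$. By Step 3,
\[
1+\tilde R\V_UR=(1+B)(1+A)+o(1),
\]
so this operator has a uniformly bounded inverse. If $y=\F'(U)z$, put $\zeta=\tilde R\V_Uz\in L^2$. Then $z=y-R\zeta$ and $(1+\tilde R\V_UR)\zeta=\tilde R\V_Uy$. The right side has $L^2$ norm at most $C\norm U^2\norm y$. This gives \eqref{crit}, and Lemma~\ref{L2} provides $\tilde u$. The formula for $\tilde E$ follows because $\av{u\psi}$ decays faster than any power of $K$.

By local uniqueness and the implicit function theorem, $\tilde u$ is $C^2$ in $\theta$. By Lemmas~\ref{L1} and~\ref{L2}, its first two derivatives have norm $K^{O(\sigma)}$. So $\tilde E-E+\beta$ is $O(K^{-1/10})$ and has second derivative at most $K^{O(\sigma)}$. By interpolation its first derivative tends to zero.

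Finally, let $\omega,\omega'$ be two admissible values with $|\omega-\omega'|\le K^{-3}$, and fix $\theta$. The corresponding values of $r$ differ by $O(1/K)$. The space $X^{25\sigma}$ for $\omega'$ embeds uniformly in the space $X$ for $\omega$. Hence $\tilde u_{\omega'}$ lies in the ball of Lemma~\ref{L2} for $\omega$. The bound on the change of $G$ in Step 2, with $\norm{\tilde u_{\omega'}}_5\le K^{O(1)}$, gives $\norm{\F_\omega(\tilde u_{\omega'})}\le K^{O(1)}|\omega-\omega'|$. Lemma~\ref{L2} then gives the Lipschitz bound. For $|\omega-\omega'|>K^{-3}$ the bound holds because $\tilde E$ is bounded.
\end{proof}

\section{Proofs of the exact solvability theorems}\label{C}
The integral over $\omega\in I$ of the sum in \eqref{count} is at most $C\sum_k\nu_k^{-1-\sigma/2}\log\nu_k\le CM^{-\sigma/8}$. Condition \eqref{dio} excludes a set of measure $O(1/M)$. By the Borel--Cantelli lemma, almost every $\omega$ lies in $\Omega_M$ for all large $M=4^n$.

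Call $\omega_0$ \emph{regular} if, for all large $M$, it belongs to $\Omega_M$ and is a density point of it, and if the conclusion of Proposition~\ref{P2} holds at $(\omega_0,\theta)$ for almost every $\theta$. Almost every $\omega_0\in I$ is regular, and this notion does not involve the data.

Fix a regular $\omega_0$. Since it is irrational, $\operatorname{dist}(2^n/\omega_0,\Z)\ge\frac14$ for infinitely many $n$. So Proposition~\ref{P1} applies for arbitrarily large $M$. Choose $\theta_0$ and $\gamma$ satisfying Propositions~\ref{P1} and~\ref{P2}. We obtain a nondegenerate solution of \eqref{aux} with $E(\theta_0)>0$. Decrease $\epsilon_0$ so that $\partial_\theta\beta>3$ and $\partial_r\beta<-3$ at the points $(\theta_0,r_*)$ allowed in Proposition~\ref{P3}. The values $\beta(\theta_0,r_*)$ fill an interval $(0,\beta_0)$.

Apply Proposition~\ref{P3} at $(\omega_0,\theta_0)$, with $v$ from Proposition~\ref{P2}. By \eqref{abs} and \eqref{rel}, $|D_w|\ge2\tau_w$ for all $w$. Thus $G$ and $\partial_\theta G$ at this point are the same as for the basic thresholds. The new zero therefore solves \eqref{aux}, and the step can be repeated. Each step lowers $E(\theta_0)$ by any prescribed amount in $(0,\beta_0)$, up to an arbitrarily small error, and lowers $E'(\theta_0)$ by at least $2$. After finitely many steps we can arrange that
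\begin{equation}\label{ready}
0<E(\theta_0)<\beta_0,\qquad E'(\theta_0)<0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T2}]
Continue adding carriers so that the successive solutions $u^{(n)}$ have deficits satisfying $\frac13E_n\le E_{n+1}\le\frac23E_n$. Taking each $K$ large enough gives $\norm{u^{(n+1)}-u^{(n)}}_{L^\infty}\le CE_n^{1/2}$. Hence the sequence converges uniformly. Each $u^{(n)}$ has the required boundary values and solves the equation with mass $\mu+E_n$. The limit is a continuous distributional solution with $3\av{u^2}=\theta_0-\mu$. Since $M$ can be arbitrarily large, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Start from \eqref{ready} and choose $r_*$ with $\beta(\theta_0,r_*)=E(\theta_0)$. Near $r_*$, the equation $E(\theta)=\beta(\theta,r)$ defines a $C^1$ function $\theta_*(r)$ with $\theta_*(r_*)=\theta_0$ and $\theta_*'(r_*)>0$.

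Fix a small $\delta>0$, and then take $v$ from Proposition~\ref{P2} with $K$ large. Below, constants do not depend on $\delta$ or $K$. Parametrize $\omega$ by $r=Q_\omega(v)$ on the interval $|r-Q_{\omega_0}(v)|\le\delta$. For those $r$ with $\omega\in\Omega_M$, Proposition~\ref{P3} gives a root
\[
\theta(r)=\theta_*(r)+O(K^{-1/10})
\]
of $\tilde E=0$. It is Lipschitz with constant $K^{O(1)}$, because $\partial_\theta\tilde E\le-1$ near $\theta_0$. The corresponding $\tilde u$ is a smooth solution of \eqref{P}, unless $r$ lies in one of the sets
\[
Z_w=\{r:|\theta(r)-Q_\omega(w)|<\tau_w\}.
\]
The set $Z_v$ is empty. We estimate the others.

Let $D_w^0$ be the divisor at $(\omega_0,\theta_0)$, and put $\lambda=j/j_0$. The function $Q_\omega(w)$ is affine in $r$ with slope $\lambda^2$. Suppose that $Z_w\ne\emptyset$. Since $|D_w^0|\ge2\tau_w$, we have
\begin{equation}\label{meet}
|D_w^0|\le C\delta(1+\lambda^2).
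\end{equation}
At $\omega_0$, this gives
\[
b(w)=j\eta(v)-j_0\eta(w)=\lambda j_0\eta(v)+O(\lambda^{-1}+\delta\lambda),\qquad c\le j_0\eta(v)\le C.
\]
Thus $|b|\le C(\lambda+\lambda^{-1})$ and, for small $\delta$, $\lambda\le C(1+|b|)$. Combining \eqref{rel} with \eqref{meet}, we obtain $2\gamma(1+|b|)^{-1/4}\le C\delta(1+|b|)^2$. Hence
\begin{equation}\label{bigb}
1+|b|\ge c\delta^{-4/9}.
\end{equation}
So $\lambda$ is either very small or very large, and $|\theta_*'-\lambda^2|\ge c(1+\lambda^2)$.

We claim that $|Z_w|\le C\tau_w/(1+\lambda^2)$. If $k\le K^{1/(10\sigma)}$, then $|\theta-\theta_*|\le C\tau_w$, and the claim follows from the last inequality. If $k>K^{1/(10\sigma)}$, then \eqref{meet} gives $j\ge ck$. Since $\sigma$ is small, $\lambda^2$ then exceeds twice the Lipschitz constant of $\theta(r)$, and the claim follows again. Using \eqref{meet} once more,
\[
\sum_w|Z_w|\le C\delta\sum_{Z_w\ne\emptyset}\frac{\nu_k^{-\sigma}}{|D_w^0|}+C\delta\sum_{Z_w\ne\emptyset}\frac{\gamma(1+|b|)^{-1/2}}{|D_w^0|}.
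\]
By \eqref{meet}, any fixed finite set of sites is absent from these sums when $\delta$ is small and $K$ is large. The first sum is therefore a tail of the convergent series in \eqref{abs}. The second is $O(\delta^{1/9})$ by \eqref{rel} and \eqref{bigb}. For small $\delta$ and large $K$, the sets $Z_w$ thus cover at most half of the interval.

Given $M_0$, let $\mathcal G$ be the set of $\omega\in I$ for which \eqref{P} has a smooth solution with $3\av{u^2}\ge M_0$. It is Lebesgue measurable, as the projection of a closed subset of a Polish space. Take $M>M_0+|\mu|+1$ above, and recall that $\omega_0$ is a density point of $\Omega_M$. We have shown that $\mathcal G$ fills at least one third of arbitrarily short intervals containing $\omega_0$. So no regular point is a density point of $I\setminus\mathcal G$, and $I\setminus\mathcal G$ is null. Intersecting over $M_0\in\N$ proves the theorem.
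\end{proof}

\section{Approximate solvability at every time}\label{Dd}
\begin{proof}[Proof of Theorem~\ref{T3}]
Here we normalize $a=1$ and $L=\pi$, and keep the time interval $[0,T]$. The Cauchy problem has global smooth solutions, since the conserved energy bounds $u$ in $L^\infty$.

We may assume that $Z=\{x_1,\dots,x_d\}$ consists of interior points. Choose sine polynomials $\varphi_i$ with $\varphi_i(x_l)=\delta_{il}$, and a sine polynomial $\varphi_0$ that equals $u_d$ on $Z$ and is within $\epsilon/4$ of $u_d$. For small $\delta>0$, all the functions $\varphi^y=\varphi_0+\sum y_i\varphi_i$ with $y\in[-\delta,\delta]^d$ are within $\epsilon/2$ of $u_d$. The limits below are uniform in $y$.

Let $\theta\to\infty$ along $\sqrt\theta\,T\in\frac\pi2+2\pi\N$, and solve
\[
h_{tt}-h_{xx}+\theta h+h^3=0,\qquad h(0)=u_0,\quad h_t(0)=\sqrt\theta\,\varphi^y.
\]
In the algebra of absolutely convergent Fourier series, the linear solution is $u_0\cos\sqrt\theta t+\varphi^y\sin\sqrt\theta t+o(1)$. The Duhamel operator has norm at most $T/\sqrt\theta$. By the contraction principle, $h(T)\to\varphi^y$ uniformly.

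Fix a large $\theta$, and put $\psi_n=\kappa\sin nt\sin nx$ with $\frac34\kappa^2=\theta-\mu$. The function $h+\psi_n$ solves the original equation with residual
\[
\mu\psi_n+3h^2\psi_n+\psi_n^3+3\big(\psi_n^2-\tfrac14\kappa^2\big)h.
\]
This is bounded and tends to zero weak-$*$ in $L^\infty$. Extend it oddly and periodically in $x$. Its integrals over backward characteristic triangles are equicontinuous in the vertex, so they tend to zero uniformly. By d'Alembert's formula and Gronwall's inequality, the solution $u^y$ with initial velocity
\[
m=\sqrt\theta\,\varphi^y+\kappa n\sin nx
\]
satisfies $u^y-h-\psi_n\to0$ uniformly.

By Dirichlet's approximation theorem, we can let $n\to\infty$ along a sequence with $\sin nT\to0$. We thus obtain $\norm{u^y(T)-\varphi^y}_{L^\infty}<\min\{\delta,\epsilon/2\}$ for all $y$. The continuous map $y\mapsto(\varphi^y(x_i)-u^y(T,x_i))_{i\le d}$ sends the cube into itself. By Brouwer's theorem it has a fixed point. There $u^y(T,x_i)=u_d(x_i)$ for all $i$, and $\norm{u^y(T)-u_d}_{L^\infty}<\epsilon$.
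\end{proof}

\end{document}
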